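# A neuron-independent law for the correlations left by strong inhibitory feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-response theory attributes the weak correlations in recurrent networks to inhibitory feedback, and predicts the mean covariances of excitatory, inhibitory and mixed pairs of neurons. We prove that the strong-feedback limit of this prediction is asymptotically exact in a large class of nonlinear spiking networks.

We consider $N$ noisy threshold neurons, updated at Poisson times, whose thresholds may depend on their entire history. Each receives of order $K$ frozen, independent, undelayed synapses of size $K^{-1/2}$, where $N^{1/2+\delta}\le K\le N$. The synaptic statistics depend only on the presynaptic neuron, inhibition dominates, and the drive keeps the network between silence and saturation.

On every fixed time interval, the mean spike-count covariance between two macroscopic groups $\mathcal X,\mathcal Y$, divided by the mean single-neuron variance, equals
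$$\big(\langle v^2\rangle-v_{\mathcal X}-v_{\mathcal Y}+o(1)\big)/N .$$
Here $v_j$ is the expected total outgoing weight of neuron $j$ relative to the network average, and $v_{\mathcal X}$ is its group mean. No parameter of the neurons appears, and no weak-coupling assumption is made. The law holds for typical individual networks and comes with a central limit theorem. It implies that uniform synaptic failure leaves the normalized covariances unchanged to leading order. For $K\asymp N$, we also show that the smoothed, output-weighted spike count of the whole network has variance at most $(\log N)^C$, although it involves of order $N$ spikes.

### Author summary

Neurons that share many inputs can still fire almost independently, because recurrent inhibition cancels the shared fluctuations. The remaining correlations are usually computed by replacing each neuron with a linear filter. We compute their population averages without this replacement, for large, strongly coupled networks in which all cells have the same input statistics. The result follows from two facts. Feedback holds one weighted sum of the activities nearly fixed. At leading order it has no influence on differences between groups of cells. Within the class of models we study, the normalized average correlations can therefore be read off from the outgoing synaptic weights alone.

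## 1 Introduction

Even weak correlations limit the gain from pooling the spikes of many neurons [1]. Neighboring cortical cells are expected to share many inputs, yet their measured correlations can be very small [2]. Renart et al. [3], building on [4,5], argued that strong recurrent coupling produces mean correlations of order $1/N$.

Tetzlaff, Helias, Einevoll and Diesmann [6] identified negative feedback as the cause. They linearized an integrate-and-fire network in which synaptic weights depend only on the type of the sender [7], and made two predictions. In inhibitory networks, low-frequency population fluctuations fall with the square of the feedback strength. In excitatory-inhibitory networks, the mean covariances have explicit values with $C_{EE}>C_{EI}>C_{II}$. They proposed that the mechanism is independent of the neuron model. They also left two questions open: what happens beyond the coupling strength at which the linearized network becomes unstable, and whether unreliable synapses raise or lower correlations in a recurrent network.

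The linear theory has been developed for general connectivity [8,9], for time-resolved correlations [10] and for binary neurons [11]. The last study points out that suppression of the common input is not enough to determine the three covariances. Nonlinear effects have been treated by loop expansions [12] and by resampling the connections at every spike [13]. Recent cavity and diagrammatic calculations indicate that covariances in nonlinear random networks have an effectively linear form [14,15]. The most general of these [15] assumes an asynchronous stationary state with stable collective modes.

Mathematical results cover mean-field limits with centered random couplings [16,17], macroscopic limits of balanced networks [18,19], and fluctuations of spiking networks with couplings of order $1/N$ [20]. They do not determine the covariances considered in [6]. These are corrections of order $1/N$ in a network that has both frozen disorder and a diverging feedback gain.

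Here we prove the strong-feedback limit of the covariance formula of [6], and extend it to arbitrary bounded outgoing weights and to time-resolved covariances (Secs. 2.1 and 2.2). We work on fixed time intervals, with noisy threshold neurons, undelayed synapses whose statistics depend only on the sender, and at least $N^{1/2+\delta}$ inputs per neuron. Asynchrony is proved rather than assumed. For dense networks, Sec. 2.3 obtains the predicted suppression of population fluctuations as an upper bound, up to logarithms. Sec. 2.4 treats synaptic failure. Sec. 3 discusses the scope of the results, and Sec. 4 contains the proofs.

## 2 Results

Time is measured in units of the membrane time constant and runs over a fixed interval $[0,T]$. For $a\in\mathbb R^N$ we write $\langle a\rangle=N^{-1}\sum_i a_i$, and vectors are multiplied entrywise. Let $t_j^1<t_j^2<\dots$ be the spike times of neuron $j$. The free membrane potential of neuron $i$ is
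$$h_i(t)=\sqrt K\int_0^t e^{-(t-u)}\mu(u)\,du+\frac1{\sqrt K}\sum_{j=1}^N\ \sum_{l:\,t_j^l<t}J_{ij}B_{ij}^l\,e^{-(t-t_j^l)} .\tag{1}$$
We make three assumptions. The constants and the neuron model in them stay fixed as $N\to\infty$.

**(A1) Synapses.** We have $N^{1/2+\delta}\le K\le N$ for some $\delta>0$, so that a typical pair of neurons shares many inputs. The weights $J_{ij}$, including $J_{ii}$, are independent. Their law may depend on $j$ and $N$, but not on $i$. They satisfy $|J_{ij}|\le C_0$ and $\mathbb P(J_{ij}\ne0)\le C_0K/N$, where $C_0$ is arbitrary. The release variables $B_{ij}^l$ are independent Bernoulli variables with means $p_j$; reliable synapses have $p_j=1$. Define the outgoing weights and their relative values by
$$w_j=\frac NK\,p_j\,\mathbb EJ_{ij},\qquad v_j=\frac{w_j}{\langle w\rangle}.\tag{2}$$
Inhibition dominates: $\langle w\rangle\le-1/C_0$.

**(A2) Neurons.** Each neuron has a private random variable $\zeta_i$, independent and identically distributed across neurons. It consists of a frozen part, such as cell parameters, and a part redrawn in every trial, such as initial conditions and a noise path.

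Each neuron also has an independent Poisson clock of rate $b$. At its $k$th tick $u_k$, it takes the reading $Y_k=h_i(u_k)+\sigma\xi_k$, with $\sigma>0$ and independent standard normal $\xi_k$. It spikes if it has not spiked in the preceding time $\tau_{\rm ref}\ge0$ and
$$Y_k>\vartheta_k(\zeta_i;\,u_1,\dots,u_k;\,Y_1,\dots,Y_{k-1}).$$
The thresholds $\vartheta_k$ are arbitrary measurable functions that are locally bounded. This means that $|\vartheta_k|\le\Gamma_k(\zeta_i,M)$ whenever all earlier readings lie in $[-M,M]$, for some finite measurable $\Gamma_k$.

**(A3) Drive.** The drive $\mu$ is deterministic and measurable, and $\nu(t)=\mu(t)/|\langle w\rangle|$ satisfies
$$0<\nu_-\le\nu(t)\le\nu_+<(\tau_{\rm ref}+1/b)^{-1}.\tag{3}$$
The last quantity is the largest rate that a neuron can sustain.

Assumption (A2) includes escape-noise neurons with hazard $b\,\Phi((h_i-\vartheta)/\sigma)$. Here $\Phi$ is the normal distribution function and $\vartheta$ is a locally bounded functional of the neuron's past spikes, which can describe reset, adaptation or bursting.

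It also includes the leaky integrate-and-fire neuron on a random time grid, with an arbitrarily small reading error. For this neuron, set
$$V_k=Y_k+e^{-(u_k-u_{k-1})}(V_{k-1}-Y_{k-1})+\text{private noise increment}.$$
A spike occurs when $V_k$ exceeds a constant, and $V_k$ is then held at the reset value during the refractory period.

### 2.1 Population averaged correlations

The *network* $\mathcal N$ consists of the weights $J_{ij}$ and the frozen parts of the $\zeta_i$. Covariances are taken across trials with $\mathcal N$ fixed. A *window* is a fixed function $\varphi$ of bounded variation on $[0,T]$. Put $s_i(\varphi)=\sum_l\varphi(t_i^l)$; an indicator window gives a spike count. For two windows $\varphi,\tilde\varphi$, let
$$C_{ij}=\operatorname{Cov}\big(s_i(\varphi),s_j(\tilde\varphi)\mid\mathcal N\big),\qquad A=\frac1N\sum_iC_{ii}.\tag{4}$$
For deterministic sets $\mathcal X,\mathcal Y$ of neurons, $C_{\mathcal X\mathcal Y}$ is the average of $C_{ij}$ over $i\in\mathcal X$, $j\in\mathcal Y$, $i\ne j$. The average of $v_j$ over $\mathcal X$ is $v_{\mathcal X}$.

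A *readout* is a sum $X(a,\varphi)=N^{-1/2}\sum_ia_is_i(\varphi)$ with deterministic $a\in[-1,1]^N$. We write $a^\perp=a-\langle a\rangle v$.

**Theorem 1.** *Assume (A1)–(A3). As $N\to\infty$, the following statements hold with errors that vanish in probability over $\mathcal N$.*

*(i) For any two readouts,*
$$\operatorname{Cov}\big(X(a,\varphi),X(\tilde a,\tilde\varphi)\mid\mathcal N\big)=A\,\langle a^\perp\tilde a^\perp\rangle+o(1).\tag{5}$$

*(ii) Center a fixed finite number of readouts at their conditional means. The Lévy–Prokhorov distance between their joint law given $\mathcal N$ and the centered normal law with covariances $A\langle a^\perp\tilde a^\perp\rangle$ is $o(1)$.*

*(iii) If $|\mathcal X|/N$ and $|\mathcal Y|/N$ are bounded away from zero, then*
$$\boxed{\,N\,C_{\mathcal X\mathcal Y}=A\,\big(\langle v^2\rangle-v_{\mathcal X}-v_{\mathcal Y}\big)+o(1).\,}\tag{6}$$

*(iv) The mean activity is $N^{-1}\sum_i\mathbb E[s_i(\varphi)\mid\mathcal N]=\int\varphi\nu+o(1)$. For $\tilde\varphi=\varphi$, we have $A\ge e^{-bT}\big(\int\varphi\nu\big)^2-o(1)$.*

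By (iv), we may divide (6) by $A$ for spike counts. The resulting ratio does not depend on the threshold rule, the noise level, the drive, the window, or the overall scale of the synapses. Taking both groups to be the whole network gives
$$\frac{\text{mean covariance}}{\text{mean variance}}=\frac{\mathrm{CV}^2-1+o(1)}{N},\qquad \mathrm{CV}^2=\frac{\langle w^2\rangle-\langle w\rangle^2}{\langle w\rangle^2}.\tag{7}$$
Thus the coefficient of variation of the outgoing weights decides the sign of the mean correlation.

Since the two windows are arbitrary, (6) also determines the temporal structure. On fixed time scales, every population averaged cross-covariance function is a multiple of the mean auto-covariance function.

The reason for (5) is the decomposition $a=\langle a\rangle v+a^\perp$, which extends the sum and difference modes of [6,21]. The readout $v$ is the signal that is fed back, and its fluctuations are suppressed. The weights $a^\perp$ sum to zero; we call such a readout a *contrast*. We show that contrasts fluctuate as if the neurons were independent.

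This does not follow from symmetry alone. The feedback depends on the contrasts with a diverging gain, and a nonlinear neuron could convert it back into a contrast. Lemma 5 rules this out and is the main step of the proof.

### 2.2 Inhibitory and excitatory-inhibitory networks

In a homogeneous inhibitory network, $v\equiv1$, and the mean covariance is $-A/N+o(1/N)$.

Next take $N_E$ excitatory and $N_I=\gamma N_E$ inhibitory neurons, with a common connection probability, reliable synapses, and weights $J$ and $-gJ$. Let $\bar g=\gamma g>1$. Then $v_E=-(1+\gamma)/(\bar g-1)$ and $v_I=-gv_E$. Up to $o(1/N)$, equation (6) becomes
$$
\begin{aligned}
C_{EE}&=\frac{A}{(\bar g-1)^2}\Big(\frac1{N_E}+\frac{\bar g^2}{N_I}\Big)+\frac{2A}{(\bar g-1)N_E},\\
C_{II}&=\frac{A}{(\bar g-1)^2}\Big(\frac1{N_E}+\frac{\bar g^2}{N_I}\Big)-\frac{2\bar gA}{(\bar g-1)N_I},\\
C_{EI}&=\tfrac12(C_{EE}+C_{II}).
\end{aligned}\tag{8}
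$$
These are the expressions of [6] with the effective linear coupling sent to infinity. For spike counts, the order $C_{EE}>C_{EI}>C_{II}$ therefore holds with probability tending to one. At the values $\gamma=1/4$ and $g=6$ used in [6], every neuron model in (A2) gives
$$\frac NA\,(C_{EE},\,C_{EI},\,C_{II})\longrightarrow(55,\ 37.5,\ 20).$$

### 2.3 Suppression of population fluctuations

For $a$ proportional to $v$, the leading term in (5) vanishes. In dense networks, almost all of the variance is removed.

**Theorem 2.** *Assume (A1)–(A3) with $K/N$ bounded away from zero. Let $\varphi$ be Lipschitz with $\varphi(T)=0$. There is a constant $C$ such that, for large $N$,*
$$\operatorname{Var}\Big(\sum_{j=1}^Nv_j\,s_j(\varphi)\Big)\le(\log N)^C.\tag{9}$$
*The variance is taken over both trials and networks.*

In a homogeneous inhibitory network, (9) concerns the smoothed total spike count. Independent neurons would give a variance of order $N$. The linear theory [6] divides this by the squared feedback strength, which is also of order $N$. Theorem 2 shows that nonlinearity and frozen disorder cost at most a logarithmic factor. Related suppression effects have been studied as noise shaping [22] and in predictive coding [23].

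### 2.4 Effect of unreliable synapses

Synaptic failure lowers the transfer of correlations in feedforward circuits [24]. It also adds noise to the feedback signal, which raised correlations in the open-loop experiments of [6]. In our setting, neither effect dominates at leading order.

**Corollary.** *Multiply all release probabilities by one constant, and assume (A1)–(A3) before and after the change. For spike counts and groups as in Theorem 1(iii), the ratios $NC_{\mathcal X\mathcal Y}/A$ change by $o(1)$.*

Indeed, the vector $v$ is unchanged. If release depends on cell type, $g$ is replaced in (8) by $gp_I/p_E$. In the two-population network, $\mathrm{CV}^2=\gamma(1+g)^2/(\gamma g-1)^2$, which decreases with $g$. Hence, while (A1)–(A3) hold, failure at excitatory synapses lowers the mean correlation (7), and failure at inhibitory synapses raises it.

## 3 Discussion

Theorem 1 explains why a linear calculation can be accurate in a strongly nonlinear network. At strong feedback, the normalized population covariances do not involve the response of a neuron at all. They are fixed by the suppression of one mode and the independent-neuron statistics of the contrasts. The second fact supplies the information that suppression alone was found to lack in [11].

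The constant $C_0$ is arbitrary, and the proof never uses the spectrum of a linearized connectivity matrix. A transition to chaos as in [25], if it occurs in these networks, therefore leaves no trace in the limiting ratios $NC_{\mathcal X\mathcal Y}/A$ on fixed time intervals. It would have to be detected in other quantities, such as $A$ or the covariances of individual pairs.

The results have four main limitations.

- We let $N\to\infty$ at fixed $T$. We do not treat the stationary state of a finite network.
- Synapses have no delay. With a fixed delay, linear theory predicts oscillations at large gain [10].
- The parameters $b$ and $\sigma$ are arbitrary but fixed. The integrate-and-fire neuron with a continuously monitored hard threshold is a limit of our class and is not covered.
- All neurons have the same input statistics and the same distribution of intrinsic properties. Target-specific connectivity is predicted to give a different structure [3,11].

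We also use independent synapses, including self-connections, whereas the simulations in [6] use fixed in-degrees.

## 4 Methods

We average over the synapses and compare the resulting dynamics with independent reference neurons (Secs. 4.1–4.4). Averaging over couplings goes back to [16], and the comparison follows the coupling method [26]. Its error is too large to resolve covariances of order $1/N$. Sec. 4.5 removes the error for contrasts by a self-improving estimate, in the spirit of those used for random matrices [27].

Constants $C,c>0$ depend only on the fixed data, and $\ell$ denotes a quantity $C(\log N)^C$. All three may change from line to line. We take $N$ large. An event is *likely* if its complement has probability $O(N^{-20})$. We choose the voltage unit so that $\sigma^2=2$.

Besides standard moment inequalities, we use three results.

- **Bernstein–Freedman inequality** [28,29]. A martingale started at zero, with jumps at most $\beta$ and predictable variation at most $V$, exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2V+2\beta x)}$.
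- **Martingale central limit theorem** [29]. Martingales with uniformly vanishing jumps, whose predictable covariations converge in probability to constants, have asymptotically normal terminal values with these covariances.
- **Cramér's theorem** [30]. If a sum of two independent random vectors is normal, then both are normal.

### 4.1 The network averaged over its synapses

Run four independent trials on the same network. A *site* $\mathbf u=(u,\rho)$ consists of a time $u$ and a trial $\rho\in\{1,2,3,4\}$. Let $\psi(\mathbf u,\mathbf t)=e^{-(u-t)}$ if the two sites belong to the same trial and $t<u$, and let $\psi=0$ otherwise. Number the ticks and spikes of each neuron chronologically across all trials. Each spike uses fresh release variables, so this does not change the law.

Split $h_i=m+\eta_i$, where
$$
m(\mathbf u)=\sqrt K\Big[\int_0^ue^{-(u-t)}\mu(t)\,dt+\frac1N\sum_{j,l}w_j\psi(\mathbf u,\mathbf t_j^l)\Big],\qquad
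\eta_i(\mathbf u)=\sum_{j,l}G_{ij}^l\,\psi(\mathbf u,\mathbf t_j^l),\tag{10}
$$
and $G_{ij}^l=K^{-1/2}(J_{ij}B_{ij}^l-p_j\mathbb EJ_{ij})$. Split each reading as $Y_k=Z_k+U_k$, with
$$Z_k=\eta_i(\mathbf u_k)+\xi_k',\qquad U_k=m(\mathbf u_k)+\xi_k'',$$
where $\xi_k',\xi_k''$ are independent standard normal variables. The pair $(Z_k,U_k)$ is the *mark* of the tick.

The *history* $H_i(t)$ consists of the private variables of neuron $i$ and the sites and marks of its ticks up to time $t$. We write $n$ for the number of ticks in a history. The histories determine all spikes and $m$. We work in the filtration they generate, which does not reveal the synapses.

Let $\eta^*$ be formed as in (10) from the realized spikes and an independent copy $(G_j^l)$ of a row. With the spikes held fixed, let $q_n$ be the joint density of $(\eta^*(\mathbf u_k)+\xi_k')_{k\le n}$. It depends only on spikes before $u_n$.

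Given all synapses, the likelihood of the histories depends on row $i$ only through $\prod_k\Phi'(Z_k-\eta_i(\mathbf u_k))$. By Bayes' formula, a tick of neuron $i$ at the site $\mathbf u=\mathbf u_{n+1}$ therefore has mark $y=(z,x)$ with density
$$\kappa_i(y)=\frac{q_{n+1}(Z_1,\dots,Z_n,z)}{q_n(Z_1,\dots,Z_n)}\;\Phi'\big(x-m(\mathbf u)\big).\tag{11}$$
By (A1), this density depends on $i$ only through $H_i(u-)$.

For $r\ge2$, the cumulants of $\eta^*$ are
$$Q_r(\mathbf u_1,\dots,\mathbf u_r)=\sum_j\sum_{l_1,\dots,l_r}\operatorname{cum}(G_j^{l_1},\dots,G_j^{l_r})\prod_{k=1}^r\psi(\mathbf u_k,\mathbf t_j^{l_k}),\qquad|\operatorname{cum}|\le\frac{C_rK^{1-r/2}}N.\tag{12}$$
In particular,
$$Q_2=\frac1N\sum_jF_j(H_j),\qquad F_j=\alpha_j\sum_{l,l'}\psi(\mathbf u_1,\mathbf t^l)\psi(\mathbf u_2,\mathbf t^{l'})+\alpha_j'\sum_l\psi(\mathbf u_1,\mathbf t^l)\psi(\mathbf u_2,\mathbf t^l),\tag{13}$$
where $\alpha_j=\frac NKp_j^2\operatorname{Var}J_{ij}$ and $\alpha_j'=\frac NKp_j(1-p_j)\mathbb EJ_{ij}^2$ are bounded. Each $F_j$ is a positive semidefinite kernel bounded by $Cn^2$.

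Call the network *regular at time $u$* if the following hold before $u$.

1. No neuron has more than $n_*=C\log N/\log\log N$ ticks, and no time interval of length $1/N$ contains more than $\log N$ ticks of the network.
2. For each neuron, all $|Z_k|\le2\log^2N$, and $q_n(Z_1,\dots,Z_n)\ge N^{-C_1}$.

**Lemma 1.** *For suitable constants, the network is likely to be regular throughout $[0,T]$.*

*Proof.* Condition 1 follows from Poisson tail bounds.

Let $\gamma_0$ be the uniform density on $[-2\log^2N,2\log^2N]$. By (11), $\prod_{k\le n}\gamma_0(Z_k)/q_n$ is a nonnegative supermartingale along the ticks of each neuron. It is likely that all $N$ of these stay below $N^{21}$. As long as the bounds on $n$ and the $Z_k$ hold, this gives
$$q_n\ge N^{-21}(4\log^2N)^{-n_*}\ge N^{-C_1}.$$

Conversely, while the network is regular, the next $Z$ has density at most $N^{C_1}$ times that of $\eta^*(\mathbf u)+\xi'$, because $\Phi'\le1$. The variable $\eta^*(\mathbf u)$ is a sum of independent centered terms, each bounded by $Cn_*/\sqrt K$, with total variance at most $Cn_*^2$. By Bernstein's inequality, the next $Z$ violates its bound with probability at most $CN^{C_1}e^{-c\log^2N}$. A union bound finishes the proof. ∎

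### 4.2 The reference neuron

Given a bounded function $\bar m$ and a bounded positive semidefinite kernel $\bar Q$ on sites, define a law on histories as follows. The private variables and ticks are as before. Given these, $(Z_k)$ is centered normal with covariance $\delta_{kl}+\bar Q(\mathbf u_k,\mathbf u_l)$. The $U_k$ are normal with mean $\bar m(\mathbf u_k)$ and variance one, independent of each other and of $(Z_k)$.

Write $\bar{\mathbb E}$, $\bar q_n$ and $\bar\kappa$ for the corresponding expectation, density and mark density. We require
$$\bar Q=\frac1N\sum_j\bar{\mathbb E}F_j,\qquad
\bar m(\mathbf u)=\sqrt K\Big[\int_0^ue^{-(u-t)}\mu(t)\,dt+\langle w\rangle\,\bar{\mathbb E}\sum_l\psi(\mathbf u,\mathbf t^l)\Big].\tag{14}$$

Insert a tick at $\mathbf u$ after a history $H$, with $Z$ drawn from $\bar\kappa$ and with $U$ normal of mean $m$ and variance one. It causes a spike with probability
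$$\pi_{\mathbf u}(H,m)=\mathbf 1\{\text{not refractory}\}\int\Phi(m+z-\vartheta)\,\bar\kappa(dz).$$
Put $P_{\mathbf u}(m)=\bar{\mathbb E}\,\pi_{\mathbf u}(H(u-),m)$. In each trial, (14) gives $\bar m(0)=0$ and
$$\dot{\bar m}=-\bar m+\sqrt K\,|\langle w\rangle|\,\big(\nu(u)-bP_{\mathbf u}(\bar m)\big).\tag{15}$$

**Lemma 2.** *Equation (14) has a unique bounded measurable solution, and it is invariant under permutations of the trials. There are constants independent of $N$ such that $|\bar Q|\le C$, $|\bar m|\le M$, and $c\le P'_{\mathbf u}(m)\le1$ for $|m|\le M+1$.*

*Proof.* Let $d(t)$ be the uniform distance up to time $t$ between two candidate pairs $(\bar m,\bar Q)$. Condition on the ticks before $t$ and on the private variables. Both laws of the marks are normal, with covariance at least the identity. By Pinsker's inequality, their total variation distance is at most $Cn\sum_kd(u_k)$.

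Averaging over the Poisson ticks, the right-hand sides of (14) differ up to time $t$ by at most $C\sqrt K\int_0^td$. Picard iteration gives existence and uniqueness, and uniqueness gives the symmetry. The bound on $\bar Q$ follows from $F_j\le Cn^2$.

By (3), we can choose $\epsilon_0>0$ with $3b\epsilon_0<\nu_-$ and $b(1-\tau_{\rm ref}\nu_+-4\epsilon_0)>\nu_+$. Suppose that $|\bar m|\le M_0$ up to time $t_0$, and let $t_0\le u\le t_0+\epsilon_0/b$.

With probability at least $1-2\epsilon_0$, the trial has no tick in $(t_0,u)$ and a tick inserted at $u$ has $|Z-\vartheta|\le M_1$. Here $M_1$ depends only on $M_0$ and the fixed data. This holds because the number of earlier ticks is tight, the earlier readings and $Z$ are normal with bounded means and variances, and the threshold is locally bounded. Hence there is $M_2>M_0$ such that
$$P_{\mathbf u}(-M_2)\le3\epsilon_0,\qquad P_{\mathbf u}(M_2)\ge1-3\epsilon_0-\bar{\mathbb P}(\text{refractory at }\mathbf u).$$

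As long as $|\bar m|\le M_2+1$, integrating (15) over the preceding refractory period gives
$$\bar{\mathbb P}(\text{refractory at }\mathbf u)\le\tau_{\rm ref}\nu_++C(M_2+1)/\sqrt K\le\tau_{\rm ref}\nu_++\epsilon_0 .$$
Since $P_{\mathbf u}$ is increasing, the drift in (15) points inward when $M_2\le|\bar m|\le M_2+1$. Thus $|\bar m|\le M_2$ up to time $t_0+\epsilon_0/b$. Finitely many steps give $M$.

Finally, an inserted tick is non-refractory and has bounded $|Z-\vartheta|$ with probability at least $1-\tau_{\rm ref}\nu_+-3\epsilon_0>0$. This gives the lower bound on $P'_{\mathbf u}$. The upper bound follows from $\Phi'\le1$. ∎

### 4.3 Expansion of the mark density

Put $\Delta=m-\bar m$, $\Theta_2=Q_2-\bar Q$, and $\Theta_r=Q_r$ for $r\ge3$. Let $\|\cdot\|_u$ be the supremum over sites with times at most $u$. In a regular network, (12) gives $\|\Theta_r\|_u\le\ell K^{-1/2}$ for each fixed $r\ge3$. Write $\bar\kappa_i$ for the reference mark density at the history $H_i(u-)$.

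**Lemma 3.** *Suppose that the network is regular at time $u$, and that $|\Delta(\mathbf u)|$ and $\|\Theta_2\|_u$ are at most $N^{-1/6}$. Then, up to an error of $L^1(dy)$ norm at most $1/N$, the difference $\kappa_i-\bar\kappa_i$ equals $\bar\kappa_i$ times a finite sum of terms*
$$\Delta(\mathbf u)^{d_0}\sum_{\mathbf k}c_{\mathbf k}(H_i,\mathbf u,y)\,\Theta_{r_1}(\mathbf u_{\mathbf k_1})\cdots\Theta_{r_d}(\mathbf u_{\mathbf k_d}),\qquad d_0+d\ge1.\tag{16}$$
*The list of types $(d_0;r_1,\dots,r_d)$ is fixed. Each $\mathbf u_{\mathbf k_j}$ is a tuple chosen from the neuron's sites $\mathbf u_1,\dots,\mathbf u_n,\mathbf u$. The functions $c_{\mathbf k}$ are deterministic and the same for all neurons, and*
$$\sum_{\mathbf k}\int|c_{\mathbf k}|\,d\bar\kappa\le W(H):=C\Big(1+n+\sum_k|Z_k|\Big)^C.$$
*The term with $d_0=1$, $d=0$ is $\Delta(\mathbf u)(x-\bar m(\mathbf u))$. In particular,*
$$\|\kappa_i-\bar\kappa_i\|_1\le CW(H_i)\big(|\Delta(\mathbf u)|+\|\Theta_2\|_u+\ell K^{-1/2}\big).\tag{17}$$
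*For the $z$-marginals, (17) holds without the term $|\Delta(\mathbf u)|$.*

*Proof.* For $n\le n_*+1$, the Fourier transform of $q_n$ is
$$e^{-|\omega|^2/2}\prod_j\mathbb Ee^{\mathrm iS_j},\qquad S_j=\sum_{k,l}\omega_kG_j^l\psi(\mathbf u_k,\mathbf t_j^l).$$
If $|\omega|_\infty\le\log N$, then $|S_j|\le\ell K^{-1/2}$ and $\mathbb ES_j^2\le\ell/N$. Expand each logarithm to order $L$. The transform becomes that of $\bar q_n$ multiplied by
$$\exp\Big(\sum_{r=2}^L\frac{\mathrm i^r}{r!}\sum_{k_1,\dots,k_r}\Theta_r(\mathbf u_{k_1},\dots,\mathbf u_{k_r})\,\omega_{k_1}\cdots\omega_{k_r}+O(\ell K^{-(L-1)/2})\Big).$$
The sum in the exponent is $O(\ell N^{-1/6})$. Replace the exponential by its Taylor polynomial of order $L$ in this sum, and invert the transform. The factor $e^{-|\omega|^2/2}$ makes the region $|\omega|_\infty>\log N$ negligible. For a large enough fixed $L$, we obtain
$$q_n=\bar q_n(1+\Pi_n)+O(N^{-C_1-3})\quad\text{uniformly on }\mathbb R^n.\tag{18}$$

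Here $\Pi_n$ is a polynomial without constant term in the values of the $\Theta_r$. Its coefficients are constant multiples of derivatives of $\bar q_n$, of bounded order, divided by $\bar q_n$. The covariance of $\bar q_n$ is at least the identity, so these coefficients are bounded by a fixed power of $C(1+\sum_k|z_k|)$. In particular, $|\Pi_n|\le\ell N^{-1/6}$ at a regular history.

Since $q_{n+1}\le q_n$ and $q_n\ge N^{-C_1}$, equation (18) gives
$$\frac{q_{n+1}}{q_n}=\frac{\bar q_{n+1}}{\bar q_n}\,\frac{1+\Pi_{n+1}}{1+\Pi_n}+O(N^{-3})\quad\text{uniformly in }z.$$
The main term integrates to one in $z$, as is seen by setting $\omega_{n+1}=0$. It has negligible absolute mass on $|z|>N$. The left-hand side is a probability density, so the $L^1$ error is $O(N^{-2})$.

Finally, expand $(1+\Pi_n)^{-1}$ as a geometric series, and expand $\Phi'(x-\bar m-\Delta)$ in powers of $\Delta$, both to a sufficiently high fixed order. This gives (16). The number of tuples $\mathbf k$ is polynomial in $n$. Under $\bar\kappa$, the mark is normal with bounded variance and with mean polynomially bounded in $n$ and the $Z_k$. The bound on the coefficients follows, and so does (17). For the $z$-marginal, omit the last expansion. ∎

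### 4.4 Asynchrony

We couple the histories $H_i$ to reference histories $\bar H_i$ with the same private variables and ticks. While $H_i=\bar H_i$, their next marks are maximally coupled. After they differ, their marks are drawn independently. Each $\bar H_i$ always uses the reference density at its own history, so the $\bar H_i$ are independent reference neurons. Define
$$D(t)=\frac1N\sum_i(1+n_i(t))^2\,\mathbf 1\{H_i(t)\ne\bar H_i(t)\},\qquad\varepsilon=K^{1/4}N^{-1/2}+K^{-1/2}\le2N^{-1/4}.$$

**Lemma 4.** *There is a likely event $\mathcal G$ on which the network is regular, all $W(H_i)$ and $W(\bar H_i)$ are at most $\ell$, and*
$$D(T)+\|\Delta\|_T+\|\Theta_2\|_T\le\ell\varepsilon.\tag{19}$$
*Moreover, for each $r$ occurring in (16), there is a deterministic family of at most $N^C$ functions $e_\lambda$, bounded by one, such that on $\mathcal G$*
$$\Big\|\Theta_r-\sum_\lambda\theta_\lambda e_\lambda\Big\|_T\le\ell N^{-9/16},\qquad\sum_\lambda|\theta_\lambda|\le\ell N^{-1/4},\tag{20}$$
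*for suitable random coefficients $\theta_\lambda$.*

*Proof. Step 1: the independent sample.* Write $\Theta_2=\Theta'+\Theta''$, where
$$\Theta'=\frac1N\sum_j\big(F_j(H_j)-F_j(\bar H_j)\big),\qquad\Theta''=\frac1N\sum_j\big(F_j(\bar H_j)-\bar{\mathbb E}F_j\big).$$
Then $\|\Theta'\|_t\le CD(t)$. The following events are likely.

- (a) All $W(\bar H_j(T))\le\ell$, and $N^{-1}\sum_j(2+n_j(T))^2W(\bar H_j(T))\le C$.
- (b) $\|\Theta''\|_T\le\ell N^{-1/2}$. Also, $\Theta''$ changes by at most $\ell N^{-9/16}$ when its time arguments move by at most $N^{-1/8}$.
- (c) Outside a set of times of measure at most $N^{-2}$,
$$\sup_{|m|\le M+1}\Big|\frac1N\sum_jw_j\pi_{\mathbf u}(\bar H_j,m)-\langle w\rangle P_{\mathbf u}(m)\Big|\le\ell N^{-1/2}.$$

Event (a) follows from Gaussian and Poisson tails and a high-moment bound for independent sums.

For (b), moving a time argument by $h$ changes $F_j$ by at most $Cn^2(h+\mathbf 1\{\text{a tick is crossed}\})$. This change has first and second moments $O(h)$. Truncate at $\log N$ ticks and apply Bernstein's inequality on a grid of mesh $1/N$, with $h\le 2N^{-1/8}$ for the increments. By condition 1 of regularity, passing from grid points to arbitrary sites costs $\ell/N$.

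For (c), fix $\mathbf u$ and apply Bernstein's inequality on a grid in $m$, using that $\pi_{\mathbf u}$ is Lipschitz in $m$. The failure probability is smaller than any power of $1/N$. Fubini's theorem and Markov's inequality then bound the measure of the exceptional times.

We now work on these events and that of Lemma 1. Let $t_*$ be the first time at which $D+\max_\rho|\Delta|$, taken right-continuous, reaches $N^{-1/5}$. Lemma 3 applies before $t_*$.

*Step 2: loss of coupling.* Ticks of already uncoupled neurons raise $D$ at mean rate at most $CD$. A coupled neuron uncouples at rate at most $b\sum_\rho\|\kappa_i-\bar\kappa_i\|_1$, and then adds $(2+n_i)^2/N$ to $D$. By Freedman's inequality, the martingale part of $D$, stopped when regularity fails, is likely to stay below $\ell N^{-1/2}$. Using (17), (a) and (b), we get for $t\le t_*\wedge T$
$$D(t)\le C\int_0^t\big(D+\max_\rho|\Delta|\big)\,du+\ell K^{-1/2}.\tag{21}$$
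By (a), the constant in front of the integral contains no logarithm.

*Step 3: the common input.* Fix a trial. Let $\mathcal M$ be the compensated version of $\sqrt KN^{-1}\sum_jw_j\#\{l:t_j^l\le t\}$. Its jumps are at most $C\sqrt K/N$. Its predictable variation over a time $K^{-1/2}$ is also at most $C\sqrt K/N$. By Freedman's inequality, it is likely that
$$|\mathcal M(t)-\mathcal M(u)|\le\ell\varepsilon\big(1+\sqrt K(t-u)\big)\quad\text{for all }u\le t.$$

By the marginal form of (17), a coupled neuron has spike intensity $b\pi_{\mathbf u}(\bar H_j,m)$ up to an error $CW(\bar H_j)(D+\ell K^{-1/2})$. Every intensity is at most $b$, and at most $ND$ neurons are uncoupled. Use (c) and subtract (15). Before $t_*$ this gives
$$d\Delta=-\beta\Delta\,du+\sqrt K\,r\,du+d\mathcal M,\tag{22}$$
where
$$\beta=1+\sqrt K\,b\,|\langle w\rangle|\int_0^1P'_{\mathbf u}(\bar m+x\Delta)\,dx\in[c\sqrt K,C\sqrt K]$$
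by Lemma 2. Here $|r|\le CD+\ell K^{-1/2}$ outside the exceptional times, and $|r|\le C$ at those times.

We solve (22) pathwise. Integration by parts gives
$$\int_0^te^{-\int_u^t\beta}\,d\mathcal M(u)=e^{-\int_0^t\beta}\mathcal M(t)+\int_0^t\beta(u)e^{-\int_u^t\beta}\big(\mathcal M(t)-\mathcal M(u)\big)\,du=O(\ell\varepsilon).$$
Since $D$ is nondecreasing, $|\Delta(t)|\le CD(t)+\ell\varepsilon$. Together with (21), Gronwall's inequality yields $D+\max_\rho|\Delta|\le\ell\varepsilon$ up to and including $t_*\wedge T$. As $\ell\varepsilon<N^{-1/5}$, we conclude that $t_*>T$. This proves (19).

*Step 4: the representation (20).* By (12) and (19), $\Theta'$ and the $\Theta_r$ with $r\ge3$ are linear combinations of products $\prod_k\psi(\cdot,\mathbf t_k)$. Their coefficients have total absolute value at most $\ell N^{-1/4}$.

Round the spike times to a grid of mesh $1/N$. For any given arguments, only $O(\log N)$ neurons have a tick within $1/N$ of an argument, and each contributes at most $\ell/N$. All other terms change by a relative amount $O(1/N)$. The rounding error is therefore at most $\ell/N$.

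Approximate $\Theta''$ by a function that is constant on cells of side $N^{-1/8}$. By (b), the error is at most $\ell N^{-9/16}$. There are $O(N^{1/4})$ cells, each with a coefficient of size at most $\ell N^{-1/2}$. Take the $e_\lambda$ to be the grid products and the indicators of the cells. ∎

### 4.5 Feedback does not steer contrasts

Let $f$ be a deterministic measurable function of the history up to time $t$, with $|f|\le C(1+n)^2$. For bounded deterministic weights $a$, put
$$\mathcal E_t(a,f)=\frac1N\sum_ia_i\big(f(H_i(t))-\bar{\mathbb E}f\big).$$
For $u\le t$, let $f_u(H)$ be the expectation of $f$ when $H$ is continued from time $u$ by the reference dynamics. Let $\nabla f_{\mathbf u}(H,y)$ be the change of $f_u$ when a tick with site $\mathbf u$ and mark $y$ is appended to $H$.

Conditioning on the next tick shows that $\partial_uf_u=-b\sum_\rho\int\nabla f_{\mathbf u}\,d\bar\kappa$ between ticks. Following $f_u(H_i(u))$ in the actual network therefore gives the exact identity
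$$
\begin{aligned}
\mathcal E_t(a,f)&=\mathcal E_0(a,f_0)+M_t+b\sum_\rho\int_0^tR_{\mathbf u}(a,\nabla f_{\mathbf u})\,du,\\
R_{\mathbf u}(a,\Psi)&:=\frac1N\sum_ia_i\int\Psi(H_i,y)\,(\kappa_i-\bar\kappa_i)(dy).
\end{aligned}\tag{23}
$$
Here $M$ is the compensated sum of the jumps $a_i\nabla f_{\mathbf u}/N$.

The function $f_0$ is bounded, and the quadratic variation of $M$ is at most $CN^{-2}\sum_i(1+n_i)^5$. By the Burkholder–Davis–Gundy inequality,
$$\|\mathcal E_0(a,f_0)+M_t\|_{L^p}\le C_pN^{-1/2}\qquad(p\ge2).\tag{24}$$

**Lemma 5.** *Suppose that $\sum_ia_i=0$ and $|\nabla f|\le C$. Then*
$$\sqrt N\,\big\|\mathcal E_T(a,f)-\mathcal E_0(a,f_0)-M_T\big\|_{L^6}\longrightarrow0 .$$

*Proof.* For an exponent $p\ge6$ to be chosen, let
$$\Lambda=\sqrt N\,\sup_{t\le T}\ \sup_{|\hat f|\le1}\ \big\|\mathbf 1_{\mathcal G}\,\mathcal E_t(a,\hat f)\big\|_{L^p},$$
where $\hat f$ ranges over deterministic functions of the history up to time $t$. Trivially $\Lambda\le C\sqrt N$.

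Let $\Psi$ be deterministic with $|\Psi|\le C$. On $\mathcal G$, insert (16) and then (20) into $R_{\mathbf u}(a,\Psi)$. Up to an error $\ell N^{-9/16}$, each term (16) contributes
$$\Delta(\mathbf u)^{d_0}\sum_{\boldsymbol\lambda}\theta_{\lambda_1}\cdots\theta_{\lambda_d}\;\frac1N\sum_ia_if^{\boldsymbol\lambda}(H_i),$$
where
$$f^{\boldsymbol\lambda}(H)=\mathbf 1\{W(H)\le\ell\}\sum_{\mathbf k}e_{\lambda_1}(\mathbf u_{\mathbf k_1})\cdots e_{\lambda_d}(\mathbf u_{\mathbf k_d})\int\Psi\,c_{\mathbf k}\,d\bar\kappa .$$
The random factors $\Delta(\mathbf u)$ and $\theta_\lambda$ have left the sum over $i$, because they are common to all neurons.

The functions $f^{\boldsymbol\lambda}$ are deterministic and bounded by $\ell$. There are at most $N^{C_2}$ of them, with $C_2$ independent of $p$. Because $\sum_ia_i=0$, the remaining average over $i$ is almost surely equal to $\mathcal E_u(a,f^{\boldsymbol\lambda})$, with no mean term. Because $d_0+d\ge1$, the prefactors have total absolute value at most $\ell N^{-1/4}$.

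We bound the maximum over $\boldsymbol\lambda$ through the sum of $p$th powers, and choose $p\ge8C_2$. This gives
$$\sqrt N\,\|\mathbf 1_{\mathcal G}R_{\mathbf u}(a,\Psi)\|_{L^p}\le\ell N^{-1/4}N^{C_2/p}\Lambda+\ell N^{-1/16}\le\ell N^{-1/8}\Lambda+\ell N^{-1/16}.\tag{25}$$

Apply (23)–(25) to functions bounded by one. We obtain $\Lambda\le C+\ell N^{-1/8}\Lambda$, and hence $\Lambda\le C$.

For the given $f$, (25) now bounds the quantity in the lemma, restricted to $\mathcal G$, by $\ell N^{-1/16}$. By Hölder's inequality, the complement of $\mathcal G$ contributes at most $C\sqrt N\,\mathbb P(\mathcal G^c)^{1/12}\to0$. ∎

### 4.6 Proof of Theorem 1

*The suppressed mode.* In each trial, (10) gives
$$\sum_jw_js_j(\varphi)=\text{const}+\frac N{\sqrt K}\Big(\int\varphi\,d\Delta+\int\varphi\Delta\,du\Big).\tag{26}$$
The constant is deterministic and, by Lemma 2, the same in all trials. Integration by parts and (19) bound the bracket by $\ell\varepsilon$ on $\mathcal G$. After division by $\sqrt N$, the random part of (26) is therefore at most
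$$\ell\varepsilon\sqrt{N/K}=\ell\big(K^{-1/4}+\sqrt N/K\big)\longrightarrow0 .$$

Let superscripts denote trials, and put $f^{12}=s^1(\varphi)-s^2(\varphi)$. Define $f^{34}$ in the same way. Since $a=a^\perp+\langle a\rangle v$ and $\sum_ia_i^\perp=0$,
$$X^1(a,\varphi)-X^2(a,\varphi)=\sqrt N\,\mathcal E_T(a^\perp,f^{12})+o(1)\quad\text{in }L^6 .$$
The event $\mathcal G^c$ is handled as in Lemma 5.

*The contrasts.* After any history, the expected number of future spikes is at most $4bT$. Thus $\nabla f^{12}$ is bounded, and Lemma 5 applies. Up to $o(1)$ in $L^6$, the difference $X^1-X^2$ equals $\sqrt N(\mathcal E_0+M_T)$.

We regard this as one martingale, whose first $N$ steps reveal the private variables. Its jumps are $O(N^{-1/2})$. For two such martingales, built from $(a^\perp,f)$ and $(\tilde a^\perp,\tilde f)$, the predictable covariation is
$$\langle a^\perp\tilde a^\perp\rangle\operatorname{Cov}(f_0,\tilde f_0)+\frac bN\sum_ia_i^\perp\tilde a_i^\perp\sum_\rho\int_0^T\!\!\int\nabla f_{\mathbf u}\,\nabla\tilde f_{\mathbf u}\,d\kappa_i\,du .$$
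By (17) and (19), we may replace $\kappa_i$ by $\bar\kappa_i$, and then $H_i$ by $\bar H_i$, with an error $o(1)$. The law of large numbers shows that the covariation equals $\langle a^\perp\tilde a^\perp\rangle\bar{\mathbb E}[f\tilde f]+o(1)$ in probability.

Here we used $\bar{\mathbb E}f^{12}=0$, which follows by exchanging trials 1 and 2. The same exchange gives $\bar{\mathbb E}[f^{12}\tilde f^{34}]=0$.

Put $\bar A=\frac12\bar{\mathbb E}[f^{12}\tilde f^{12}]$, and let $\mathbf X$ be a finite vector of readouts. It suffices to work along subsequences on which the bounded matrix with entries $\bar A\langle a^\perp\tilde a^\perp\rangle$ converges to some $\Sigma$. By the martingale central limit theorem, $(\mathbf X^1-\mathbf X^2,\mathbf X^3-\mathbf X^4)$ converges to two independent centered normal vectors with covariance $2\Sigma$. By (24), its sixth moments are bounded.

*Fixing the network.* For any linear combination $X$ of the readouts, let $V_{\mathcal N}=\operatorname{Var}(X\mid\mathcal N)$. The trials are conditionally independent, so
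$$\mathbb EV_{\mathcal N}=\tfrac12\mathbb E(X^1-X^2)^2,\qquad\mathbb EV_{\mathcal N}^2=\tfrac14\mathbb E\big[(X^1-X^2)^2(X^3-X^4)^2\big].$$
The limit of the second expression is the square of the limit of the first. Hence $\operatorname{Cov}(\mathbf X\mid\mathcal N)\to\Sigma$ in probability.

The same argument with cosines in place of squares gives
$$\big|\mathbb E[e^{\mathrm i\omega\cdot\mathbf X}\mid\mathcal N]\big|^2\to e^{-\omega\cdot\Sigma\omega}$$
in probability. Along a further subsequence, this convergence for all rational $\omega$, and that of the covariances, hold almost surely. The centered conditional laws are then tight and have bounded second moments. Every limit law has mean zero, and the difference of two independent samples from it is normal with covariance $2\Sigma$. By Cramér's theorem, the limit is normal with covariance $\Sigma$.

*Identifying $A$.* We have $C_{ii}=\frac12\mathbb E[(f^{12}\tilde f^{12})(H_i)\mid\mathcal N]$. By (19) and the law of large numbers in $L^1$,
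$$\frac1N\sum_ia_iC_{ii}=\langle a\rangle\bar A+o(1)\tag{27}$$
for all bounded deterministic $a$. In particular, $A=\bar A+o(1)$. This proves (i) and (ii).

For (iii), apply (5) to the indicators of $\mathcal X$ and $\mathcal Y$:
$$\sum_{i\in\mathcal X,\,j\in\mathcal Y}C_{ij}=A\Big[|\mathcal X\cap\mathcal Y|+\frac{|\mathcal X||\mathcal Y|}N\big(\langle v^2\rangle-v_{\mathcal X}-v_{\mathcal Y}\big)\Big]+o(N).$$
By (27), the terms with $i=j$ sum to $A|\mathcal X\cap\mathcal Y|+o(N)$. Subtracting them gives (6).

For (iv), equation (15) and the bound on $\bar m$ give $\bar{\mathbb E}s(\varphi)=\int\varphi\nu+O(K^{-1/2})$. The coupling transfers this to the network, as in (27). A neuron has no tick in a trial with probability $e^{-bT}$, independently of $\mathcal N$. For $\tilde\varphi=\varphi$ it follows that $C_{ii}\ge e^{-bT}\,\mathbb E[s_i(\varphi)\mid\mathcal N]^2$. Averaging over $i$ and using Jensen's inequality completes the proof. ∎

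### 4.7 Proof of Theorem 2

Now $K\asymp N$, so $\varepsilon\asymp N^{-1/4}$. Write $\|X\|=\|\mathbf 1_{\mathcal G}X\|_{L^2}$. Let $\Lambda(t)$ be the supremum of $\|\mathcal E_u(a,f)\|$ over $u\le t$, $a\in[-1,1]^N$ and $|f|\le(1+n)^2$. The weights need no longer sum to zero. By (13) and (14),
$$\|\Theta_2(\mathbf u_1,\mathbf u_2)\|\le C\Lambda(t)\qquad\text{for }u_1,u_2\le t.$$

*Linearization.* We claim that for deterministic $\Psi$ with $|\Psi|\le C(1+n)^2$,
$$\|R_{\mathbf u}(a,\Psi)-\chi\,\Delta(\mathbf u)\|\le C\Lambda(u)+\ell N^{-1/2},\qquad\chi=\langle a\rangle\,\bar{\mathbb E}\int\Psi\,(x-\bar m(\mathbf u))\,d\bar\kappa.\tag{28}$$
The coefficient $\chi$ is deterministic and bounded.

By (19), all terms (16) with $d_0+d\ge2$, or containing some $\Theta_r$ with $r\ge3$, contribute $O(\ell N^{-1/2})$ on $\mathcal G$. Two terms remain, one linear in $\Delta$ and one linear in $\Theta_2$. In both we replace the average over neurons by $\langle a\rangle\bar{\mathbb E}$.

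To bound the cost, consider polynomially many deterministic functions of a history, each bounded by $C(1+n)^2W$. The largest error in replacing their weighted empirical averages by expectations has norm at most $\ell N^{-1/4}$. This follows from (19) and a high-moment bound for the independent $\bar H_i$. In the first term, this error is multiplied by $|\Delta|\le\ell N^{-1/4}$. In the second, we use (20), and it is multiplied by $\sum_\lambda|\theta_\lambda|\le\ell N^{-1/4}$. The total cost is $\ell N^{-1/2}$.

After the replacement, the first term is $\chi\Delta$. The second is the integral of $\Theta_2$ against a deterministic signed measure of bounded total variation, supported on times at most $u$. By Minkowski's inequality, its norm is at most $C\Lambda(u)$. This proves (28).

*Time averages of the common input.* Take $a=w$, and let $\Psi$ be the indicator that the new tick causes a spike. Then $\chi=\langle w\rangle P'_{\mathbf u}(\bar m)$. The $w$-weighted mean spike intensity is
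$$b\Big[\langle w\rangle P_{\mathbf u}(\bar m)+\mathcal E_u\big(w,\pi_{\mathbf u}(\cdot,\bar m)\big)+R_{\mathbf u}(w,\Psi)\Big].$$
Thus (22) holds with the *deterministic* coefficient
$$\beta=1+\sqrt K\,b\,|\langle w\rangle|\,P'_{\mathbf u}(\bar m)\ge c\sqrt K,$$
and with a remainder satisfying $\|r(u)\|\le C\Lambda(u)+\ell N^{-1/2}$.

For any bounded deterministic function $\chi$, solving (22) and applying Fubini's theorem gives
$$\int_0^t\chi\Delta\,du=\int_0^t\tilde\chi(u)\big(r\,du+K^{-1/2}d\mathcal M\big),\qquad\tilde\chi(u)=\sqrt K\int_u^t\chi(u')e^{-\int_u^{u'}\beta}\,du'.$$
The function $\tilde\chi$ is deterministic and bounded. The martingale integral therefore has $L^2$ norm at most $CN^{-1/2}$, and
$$\Big\|\int_0^t\chi\Delta\,du\Big\|\le C\int_0^t\Lambda(u)\,du+\ell N^{-1/2}.\tag{29}$$

*Conclusion.* Insert (24), (28) and (29) into (23). We obtain
$$\Lambda(t)\le C\int_0^t\Lambda(u)\,du+\ell N^{-1/2},$$
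so $\Lambda(T)\le\ell N^{-1/2}$ by Gronwall's inequality.

Since $\Delta(0)=0$ and $\varphi(T)=0$, the bracket in (26) equals $\int_0^T(\varphi-\varphi')\Delta\,du$. By (29), its norm is at most $\ell N^{-1/2}$. The random part of (26) thus has norm at most $\ell\sqrt{N/K}\le\ell$. The event $\mathcal G^c$ adds at most $CN^2\,\mathbb P(\mathcal G^c)^{1/2}=o(1)$ to its second moment. Dividing by $\langle w\rangle^2$ proves (9). ∎
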